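\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,times}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\FI}{\mathcal{I}}

\begin{document}

\title{Propriety of the exact Jeffreys prior and posterior\\ for generalized linear mixed models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Fisher information of a generalized linear mixed model (GLMM) has no closed form, and the known propriety results for Jeffreys' prior in these models concern approximations to it. We study the exact prior. For binomial GLMMs, we prove that it has finite mass for arbitrary design matrices, every link with a bounded continuous density, and a class of covariance structures that includes crossed, nested, unstructured and autoregressive effects. Hence, whenever the prior is not identically zero, the posterior is proper for every data set, separated or not. The same holds for ordinal and multinomial logit GLMMs. Poisson GLMMs behave differently. For any number of crossed or nested factors satisfying an estimability condition, the Jeffreys posterior is proper if and only if there are no random slopes, no covariate varies within a group, and every factor has more groups with a positive count than there are factors varying within its groups. In particular, a single within-group covariate makes the posterior improper for every data set. One-way and two-way models illustrate the results.
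\end{abstract}

{\it Keywords: Bayesian GLMMs, Fisher information, Improper posterior, Jeffreys' prior, Objective Bayes, O-minimality, Separation}

\section{Introduction}
\label{sec:int}

Generalized linear mixed models (GLMMs) are the standard regression models for binary and count responses that are clustered, repeated or cross-classified. A Bayesian analysis needs a joint prior for the regression coefficients and the covariance parameters of the random effects, and it is usually chosen by a default rule. Such rules can produce an improper posterior, a failure that simulation need not reveal \citep{hc96}.

The best known default rule is that of \cite{j46}, which takes the square root of the determinant of the Fisher information. Without random effects it is well understood. \cite{il91} give conditions for prior and posterior propriety in generalized linear models, and \cite{cik08} analyze the prior in binomial regression, where it is proper. For logistic regression with $n$ observations and $p$ coefficients, \cite{d14} bounds its mass by $\binom np\pi^p$. \cite{kf21} prove that the posterior mode is finite even under separation. These arguments rest on the formula $X^\top WX$ for the information, where $X$ is the design matrix and $W$ is explicit and diagonal.

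That formula is lost once random effects $u$, with design matrix $Z$, are integrated out. \cite{nk00} show that the invariant prior borrowed from normal theory gives an improper posterior, and they introduce an approximate Jeffreys prior for the covariance of $u$. \cite{rr23} construct a different approximation and combine it with a flat prior on the regression coefficients $\beta$. They prove posterior propriety for binomial and Poisson data when $(X,Z)$ has full column rank and does not separate the responses. Other classes of priors are treated by \cite{nm95}, \cite{csx02} and \cite{mm16}. We know of no earlier result on the propriety of the exact Jeffreys prior or posterior in these models. A positive answer cannot be taken for granted, since in finite mixtures the rule typically gives an improper posterior \citep{gr18}.

This article answers the question for binomial and Poisson GLMMs. For binomial data, the exact prior has finite mass, with a bound that depends neither on the link nor on the entries of $X$ and $Z$ (Theorem~\ref{thm:bin}). No condition on the responses is needed. For Poisson data with crossed or nested grouping factors, we obtain conditions for posterior propriety that are both necessary and sufficient (Theorems~\ref{thm:suf} and~\ref{thm:nec}). They can be checked by counting. They show that for the usual models of longitudinal counts the Jeffreys posterior does not exist, however large the sample.

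The binomial proof starts from the Cauchy--Binet expansion used by \cite{il91} and \cite{d14}. It ends with a standard device of tame geometry, which bounds a volume by counting solutions of equations \citep{yc04}. The new step lies between the two. We write each outcome probability as an average of polytope volumes, and we bound the square-root singularity of the Fisher metric separately for each term of the average. The Poisson proof compares the information in the counts with that in a Gaussian model with exponentially small noise. It uses the representation of counts by arrival times, which is familiar from data augmentation \citep{fw06}.

Section~\ref{sec:bin} treats binomial and other categorical responses, and Section~\ref{sec:poi} treats Poisson responses. Section~\ref{sec:ex} contains examples and Section~\ref{sec:disc} a discussion. The proofs are in the Appendix.

\section{Propriety of Jeffreys' prior for categorical GLMMs}
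\label{sec:bin}

The responses $Y_1,\dots,Y_n$ are independent given the linear predictor
\begin{equation}
\label{eq:eta}
\eta=o+X\beta+Zu,\qquad u=L(\gamma)\xi .
\end{equation}
Here $o$ is a known offset, $X$ is $n\times p$, $Z$ is $n\times q$, and $\xi$ has independent coordinates. If these are standard normal, then $u\sim N(0,\Psi)$ with $\Psi=LL^\top$. The parameter $\theta=(\beta,\gamma)$ ranges over an open set $\Theta=\R^p\times\Gamma\subset\R^d$. Writing $P_y(\theta)$ for the marginal probability of $Y=y$, we put
\begin{equation}
\label{eq:J}
\FI(\theta)=\sum_y\frac{\nabla P_y(\theta)\nabla P_y(\theta)^\top}{P_y(\theta)},\qquad
J(\theta)=\sqrt{\det\FI(\theta)},\qquad
c(y)=\int_\Theta P_y(\theta)J(\theta)\,d\theta .
\end{equation}
Jeffreys' prior is the measure $J(\theta)d\theta$, which does not depend on the parametrization. If $J\equiv0$, the rule defines no prior. Otherwise the posterior is proper exactly when $c(y)<\infty$.

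We need two definitions. A density $h$ on $\R$ is \emph{regular} if it is bounded, has a finite mean, and is unimodal, in the sense that each set $\{h>v\}$ is an interval. The normal, skew normal, Laplace, logistic and Gumbel densities are regular, as are $t$ densities with more than one degree of freedom.

A set is \emph{definable} if it arises from sets of the form $\{x:Q(x_1,\dots,x_k,e^{x_1},\dots,e^{x_k})>0\}$, with $Q$ a real polynomial, by finitely many unions, complements and coordinate projections. A map is definable if its graph is. Finite formulas built from arithmetic operations, powers, exponentials and logarithms are definable, and so are matrix inverses and Cholesky factors. Definable maps $L$ therefore cover variance components, unstructured and factor-analytic covariances, autoregressions, and powered exponential spatial covariances.

\subsection{Propriety for binomial data}

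Let $Y_i\mid u\sim \mathrm{Binomial}(m_i,F(\eta_i))$, where $F$ is a distribution function, and let $N=\sum_i m_i$.

\begin{theorem}
\label{thm:bin}
Suppose that
\begin{enumerate}
\item $0<F<1$, and $F$ has a bounded continuous derivative;
\item $L$ is definable and continuously differentiable on $\Gamma$;
\item each coordinate of $\xi$ has a regular density.
\end{enumerate}
Then $\int_\Theta J(\theta)\,d\theta\le C<\infty$, where $C$ depends only on $N$, $p$, the map $L$ and the law of $\xi$. In particular, $c(y)<\infty$ for every $y$, $o$, $X$ and $Z$.
\end{theorem}

\begin{remark}
For their approximate Jeffreys prior, \cite{rr23} require $(X,Z)$ to have full column rank, which fails whenever the model has both a fixed and a random intercept. They also impose a linear programming condition on $y$. The conditions of \cite{nk00} for binary data involve the finiteness of certain integrals. Theorem~\ref{thm:bin} needs none of these, and no moment of $F$.
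\end{remark}

\begin{remark}
The prior of \cite{rr23} for a precision $\tau_j$ approximates the square root of the information for $\tau_j$ at a fixed value $\hat\beta$. It is of order $1/\tau_j$ near zero and so has infinite mass. Theorem~\ref{thm:bin} with $p=0$, $o=X\hat\beta$ and $\gamma=\tau_j$ shows that, for binomial data, the function being approximated is integrable.
\end{remark}

\begin{remark}
Unimodality cannot simply be dropped. Take the logit link, $n=1$, $m_1=2$ and $\eta=\beta+\xi$. Let $\xi=10K+U$, where $U$ is uniform on $[0,1]$ and, independently, $\Pr(K=k)=p_k\propto(k\log k)^{-2}$ for $k\ge2$. Then $\xi$ has a bounded density and a finite mean. For large $k$, we have $P_1(-10k)\ge p_k/3$ and, since $F(x)\{1-F(x)\}\le e^{-|x|}$, also $P_1(-10k-5)\le p_k/10$. As $\sum_k\sqrt{p_k}=\infty$, the function $\sqrt{P_1}$ has infinite variation. Because $J\ge2|(\sqrt{P_1})'|$, the prior has infinite mass.
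\end{remark}

\subsection{Propriety for ordinal and multinomial data}

In the ordinal GLMM, $\Pr(Y_i\le k\mid u)=F(\alpha_k-\eta_i)$, and the cut points $\alpha_1<\dots<\alpha_{K-1}$ are included in $\theta$. In the multinomial logit GLMM, $\Pr(Y_i=k\mid u)\propto\exp(\eta_{ik})$ for $k=1,\dots,K$, where the vector of all the $\eta_{ik}$ has the form \eqref{eq:eta}.

\begin{theorem}
\label{thm:cat}
Suppose that conditions 2 and 3 of Theorem~\ref{thm:bin} hold. Then Jeffreys' prior has finite mass in the multinomial logit GLMM. It has finite mass in the ordinal GLMM if $F$ has a positive, continuous and regular density.
\end{theorem}

\subsection{Existence of the posterior mode}

Return to binomial data. Let $\xi$ be standard normal and $L=\oplus_{j=1}^r(I_{q_j}\otimes L_j)$, where each $L_j$ is lower triangular. Let $\gamma$ consist of the free entries of the $L_j$, each ranging over $\R$. This is the usual Cholesky parametrization of the covariance matrices $\Sigma_j=L_jL_j^\top$.

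\begin{corollary}
\label{cor:mode}
In this setting, take the logit, probit or complementary log-log link, and suppose $J\not\equiv0$. Then $J(\theta)\to0$ as $\|\theta\|\to\infty$. For every $y$ and $a>0$, the function $P_yJ^a$ attains its maximum, and all the $\Sigma_j$ are positive definite at every maximizer.
\end{corollary}

\begin{remark}
Corollary~\ref{cor:mode} extends the finiteness theorem of \cite{kf21} to mixed models. \cite{sk23} obtain interior estimates by adding Huber penalties on the covariance parameters to the Jeffreys penalty of the model without random effects. The exact Jeffreys penalty excludes both infinite and singular estimates by itself.
\end{remark}

\begin{remark}
\label{rem:nondeg}
In the setting of the corollary, $J\not\equiv0$ if $X$ has full column rank and the $\Sigma_j$ are determined by the covariances between the linear predictors of distinct Bernoulli trials. Indeed, by \eqref{eq:ibp} below, at $\Psi=0$ the derivative of the covariance of two trials is a positive multiple of the derivative of the covariance of their linear predictors. Hence the means and covariances of the trials have an injective differential in $(\beta,\Sigma_1,\dots,\Sigma_r)$ near $\Psi=0$.
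\end{remark}

\section{Necessary and sufficient conditions for posterior propriety for Poisson GLMMs}
\label{sec:poi}

Consider $r\ge1$ grouping factors, that is, $r$ distinct partitions of the observations. Factor $j$ has $q_j$ groups, and observation $i$ belongs to group $g_j(i)$. Let
\begin{equation}
\label{eq:poi}
Y_i\mid u\sim\mathrm{Poisson}(e^{\eta_i}),\qquad
\eta_i=o_i+x_i^\top\beta+\sum_{j=1}^r z_{ij}^\top u_{j,g_j(i)},\qquad
u_{jg}\overset{ind}{\sim}N(0,\Sigma_j).
\end{equation}
Here $z_{ij}\in\R^{d_j}$ has first entry $1$, and $\Sigma_j$ is an unrestricted positive definite matrix. Thus $d_j=1$ gives a random intercept, and $d_j\ge2$ adds correlated random slopes. We write $Z_j$ for the block of $Z$ that multiplies $u_j=(u_{j1}^\top,\dots,u_{jq_j}^\top)^\top$, and we assume that $X$ has full column rank. The design may be unbalanced and incomplete.

Write $k\preceq j$ if factor $k$ is constant within every group of factor $j$, that is, if $j$ is nested in $k$. Write $k\prec j$ if also $k\ne j$. Define
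\[
r_j=\#\{k:k\not\preceq j\},\qquad
n_j^+=\#\{\text{groups of factor $j$ that contain a positive count}\}.
\]
So $r_j$ is the number of factors that vary within some group of factor $j$.

\subsection{Sufficient conditions}

\begin{theorem}
\label{thm:suf}
In model \eqref{eq:poi}, suppose that the following hold for each $j=1,\dots,r$:
\begin{enumerate}
\item $d_j=1$;
\item every column of $X$ is constant within every group of factor $j$;
\item $n_j^+>r_j$.
\end{enumerate}
Then $c(y)<\infty$.
\end{theorem}

\subsection{Necessary conditions}

For the converse we exclude designs in which a factor is completely confounded with the others.
\begin{enumerate}
\item[(E)] For each $j$, there are an $n\times d_j$ matrix $B_j$ and a unit vector $a_j\in\R^{q_j}$ such that $B_j^\top Z_j=a_j^\top\otimes I_{d_j}$, and $B_j^\top Z_k=0$ whenever $j\not\preceq k$.
\end{enumerate}
In words, some combination $\sum_g a_{jg}u_{jg}$ is estimable after eliminating the factors that are not nested in factor $j$. For random intercepts, (E) says that the column space of $Z_j$ is not contained in the span of the $Z_k$ with $j\not\preceq k$. This holds automatically for one or two factors, for successively nested factors, and for main effects and interactions in a factorial layout with no empty cell. For a single factor with random slopes, (E) holds if the vectors $z_{i1}$ of some group span $\R^{d_1}$.

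\begin{theorem}
\label{thm:nec}
Suppose that model \eqref{eq:poi} satisfies {\rm(E)}. Then $c(y)>0$, and $c(y)=\infty$ if any condition of Theorem~\ref{thm:suf} fails for some $j$. Hence the Jeffreys posterior is proper if and only if those three conditions hold for every $j$.
\end{theorem}

The case $r=1$ covers the usual models for clustered and longitudinal counts.

\begin{corollary}
\label{cor:one}
Let $r=1$ and assume {\rm(E)}. If the model has a random slope, or a covariate that varies within some cluster, then the Jeffreys posterior is improper for every $y$. Otherwise it is proper if and only if $y\neq0$.
\end{corollary}

\begin{remark}
The following heuristic explains conditions 1 and 2. If a random intercept has a large standard deviation $s$, then with probability bounded away from zero the counts exceed $e^s$. Such counts determine within-group contrasts with an exponentially small error. The expected information is therefore exponentially large in $s$, whereas the likelihood of any fixed data set decays only like a power of $s$.

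Condition 3 has a similar origin. Each of the $r_j$ factors that vary within groups has a standard deviation that can be resolved down to an exponentially small size. On the logarithmic scale, each contributes a factor of order $s$ to the prior mass. Each group with a positive count contributes a factor $1/s$ to the likelihood.
\end{remark}

\begin{remark}
\cite{nk00} obtain proper posteriors for clustered Poisson data with their approximate Jeffreys prior and a flat prior on $\beta$. Corollary~\ref{cor:one} shows that this conclusion does not extend to the joint Jeffreys prior. In the positive direction, consider Poisson log-normal regression, where each observation forms its own group. The joint Jeffreys posterior is then proper for every full-rank $X$ as soon as one count is positive.
\end{remark}

\section{Examples}
\label{sec:ex}

\subsection{One-way random effects models}

The mass in Theorem~\ref{thm:bin} can be computed for $n$ independent binary pairs. Let $m_i=2$ and $\eta_i=\beta+\sigma\xi_i$, with $\sigma>0$ and standard normal $\xi_i$, and let $F$ be strictly increasing. Write $p_0,p_1,p_2$ for the outcome probabilities of one pair.

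Fix $\bar F=\E F(\eta_i)$, which determines $\beta$ as a function of $\sigma$. For two values of $\sigma$, the curves $x\mapsto F(\beta+\sigma x)$ cross once. Hence $p_2=\E F(\eta_i)^2$ increases strictly with $\sigma$, from $\bar F^2$ to $\bar F$. It follows that $(\beta,\sigma)\mapsto(\sqrt{p_0},\sqrt{p_1},\sqrt{p_2})$ is a bijection onto the part $\{x_0+x_2>1,\ x_1>0\}$ of the unit sphere. This half cap has area $\pi(1-1/\sqrt2)$, and $J$ is $4n$ times the area element. Therefore, for every such link,
\[
\int_0^\infty\!\!\int_{\R}J(\beta,\sigma)\,d\beta\,d\sigma=2\pi(2-\sqrt2)\,n .
\]

Next consider the Poisson example of \citet[Section 5.1]{rr23}. It has two groups of three observations, $y=(0,0,0,2,0,0)$, an intercept, and the covariate $(9.4,8.7,10.2,9.1,8.9,9.5)$. They show that a flat prior on $\beta$ and a suitable gamma prior on the precision give a proper posterior. The covariate varies within the groups, so the Jeffreys posterior is improper, for this $y$ and for any other. If the covariate is dropped or replaced by its group means, the single positive count makes it proper.

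\subsection{Two-way random effects models}

The binomial example of \citet[Section 5.2]{rr23} is a $3\times2$ crossed layout with two trials per cell, an intercept and a covariate. The matrix $(X,Z)$ has six rows and seven columns, so their criterion for the approximate Jeffreys prior does not apply. For the logit or probit link, Theorem~\ref{thm:bin} and Remark~\ref{rem:nondeg} show that the exact prior is proper. So is the posterior for each of the $3^6$ possible responses, including $y=0$.

For Poisson counts in a complete two-way table with random row and column intercepts, $r_1=r_2=1$. The Jeffreys posterior is proper exactly when there is no fixed effect other than an intercept, and the positive counts occupy at least two rows and at least two columns.

For two nested factors, such as broods within locations, $r_j=0$ for broods and $r_j=1$ for locations. With random intercepts, the posterior is proper exactly when all covariates are constant within locations and at least two locations have a positive count.

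\section{Discussion}
\label{sec:disc}

The propriety of Jeffreys' prior and posterior in a GLMM can be decided without evaluating the Fisher information. For categorical responses, the prior has finite mass regardless of the design. For Poisson responses, the posterior exists only in a narrow class of models, which Theorems~\ref{thm:suf} and~\ref{thm:nec} identify. Since the divergence comes from large variances, a Markov chain started near the maximum of the likelihood may give no sign of it.

Some questions are not settled here. The constant in Theorem~\ref{thm:bin} is not explicit, and we do not know whether it grows polynomially in $N$ for fixed $d$, as it does without random effects. The necessity of the Poisson conditions is proved only under (E). The Poisson results do not cover random slopes constrained to be uncorrelated, or spatial covariances. Finally, we have not addressed the computation of $J$, which is difficult for large clusters and crossed designs.

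\bigskip
\noindent{\Large\bf Appendix: Proofs}
\medskip

Below, $c$ and $C$ are positive finite constants that may change from line to line. They may depend on the model and on $y$, but not on $\theta$ or on the scale $s$. Inequalities between symmetric matrices refer to the positive semidefinite order.

We use one result from model theory. \cite{w96} proved that the definable sets form an o-minimal structure. By uniform finiteness in such structures \citep[Chapter 3]{vdd98}, the following holds.
\begin{enumerate}
\item[(UF)] If $D\subset\R^a\times\R^d$ is definable, there is $M<\infty$ such that, for every $w\in\R^a$, the set $\{\theta:(w,\theta)\in D\}$ has at most $M$ connected components. In particular, it has at most $M$ isolated points.
\end{enumerate}
Theorems~\ref{thm:bin} and~\ref{thm:cat} follow from a general result on latent variable models with polyhedral outcome regions.

\begin{lemma}
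\label{lem:main}
Let $\Theta\subset\R^d$ be open and let $\mathcal Y$ be finite. For $y\in\mathcal Y$, let
\[
P_y(\theta,t)=\Pr\{\epsilon^y\le A_y(\theta)\xi+b_y(\theta)+t\},\qquad P_y(\theta)=P_y(\theta,0),
\]
where the inequality between vectors is coordinatewise. Suppose that
\begin{enumerate}
\item[(a)] $A_y$ and $b_y$ are definable and continuously differentiable on $\Theta$;
\item[(b)] the coordinates of $(\xi,\epsilon^y)$ are independent, and each $\xi_k$ has a regular density $h_k$;
\item[(c)] $P_y(\theta,t)$ is positive and continuously differentiable on a neighborhood of $\Theta\times\{0\}$.
\end{enumerate}
Then the function $J$ in \eqref{eq:J} is integrable. The bound on its integral does not depend on the laws of the $\epsilon^y$. If $A_y$ and $b_y$ are jointly definable in $\theta$ and finitely many further constants, the bound does not depend on those constants either.
\end{lemma}

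\begin{proof}
\emph{Step 1: smoothing.} Let $\zeta$ have independent coordinates, each the sum of two independent uniform variables on $[-1,1]$. Their distribution function $H$ has a bounded continuous derivative. For $\delta>0$, put
\begin{equation}
\label{eq:smooth}
P_y^\delta(\theta)=\E P_y(\theta,\delta\zeta)
=\E\prod_i H\Big(\frac{(A_y(\theta)\xi+b_y(\theta)-\epsilon^y)_i}{\delta}\Big).
\end{equation}
The gradient of the integrand is bounded, locally in $\theta$, by a multiple of $1+\|\xi\|$. So $P_y^\delta$ is continuously differentiable, and we may differentiate under the expectation. Define $J^\delta$ from the $P^\delta_y$ as in \eqref{eq:J}, omitting any $y$ with $P_y^\delta(\theta)=0$. By (c), $P_y^\delta\to P_y$ and $\nabla P_y^\delta\to\nabla P_y$ pointwise as $\delta\to0$, and hence $J^\delta\to J$. By Fatou's lemma, it suffices to bound $\int J^\delta$ uniformly in $\delta$.

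\emph{Step 2: a mixture that dominates its components.} Let $\ell_k(v)$ be the length of the interval $\{h_k>v\}$. Then $\ell_k$ is a probability density on $(0,\infty)$. We may generate $\xi_k$ by drawing $S_k$ from $\ell_k$ and then drawing $\xi_k$ uniformly from $\{h_k>S_k\}$, as in slice sampling. Let $\omega=(S,\epsilon^y)$, and let $G_y(\theta,\omega)\in[0,1]$ be the conditional expectation of the integrand in \eqref{eq:smooth} given $\omega$. It is continuously differentiable in $\theta$, and
\begin{equation}
\label{eq:mix}
\nabla P_y^\delta(\theta)=\E\,\nabla G_y(\theta,\omega).
\end{equation}

Fix a value $\omega=(v,e)$. The density $h_k$ is at least $v_k\ell_k(v_k)$ times the uniform density on $\{h_k>v_k\}$. Also, the integrand in \eqref{eq:smooth} is nonincreasing in each $\epsilon_i^y$. Restricting the expectation to $\epsilon^y\le e$, we obtain, for every $\theta$,
\begin{equation}
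\label{eq:dom}
P^\delta_y(\theta)\ge w_y(\omega)\,G_y(\theta,\omega),\qquad
w_y(\omega)=\prod_k v_k\ell_k(v_k)\prod_i F_i^y(e_i),
\end{equation}
where $F^y_i$ is the distribution function of $\epsilon^y_i$.

We claim that $\E\,w_y(\omega)^{-1/2}\le\kappa$ for a constant $\kappa<\infty$ that depends only on the $h_k$ and the number of inequalities. Since $\Pr\{F_i^y(\epsilon_i^y)\le x\}\le x$, we have $\E F_i^y(\epsilon_i^y)^{-1/2}\le2$. Since $\E|\xi_k|\ge v\,\ell_k(v)^2/4$ for every $v>0$,
\[
\E\{S_k\ell_k(S_k)\}^{-1/2}=\int_0^{\sup h_k}\sqrt{\ell_k(v)/v}\,dv
\le(4\E|\xi_k|)^{1/4}\int_0^{\sup h_k}v^{-3/4}\,dv<\infty .
\]
The claim follows by independence.

\emph{Step 3: counting solutions.} Given $\omega$, the vectors $\xi$ and $\zeta$ are affine functions of independent uniform variables on $[0,1]$. So $G_y(\theta,\omega)$ is the volume of a polytope $\{x\in[0,1]^a:Ax\le b\}$. The entries of $(A,b)$ are polynomials in $A_y(\theta)$, $b_y(\theta)$, $\delta$, $e$ and the endpoints of the intervals $\{h_k>v_k\}$.

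This volume is a semialgebraic function of $(A,b)$. To see this, fix the signs of all minors of the augmented constraint matrix, including the constraints of the cube. These signs determine which subsystems give vertices and which constraints are active at each vertex. They therefore determine the face lattice. The vertices are rational in $(A,b)$ by Cramer's rule. By barycentric subdivision, the volume is either zero or a fixed sum of absolute values of determinants with rational entries.

Now fix $y^1,\dots,y^d\in\mathcal Y$ and consider the system
\begin{equation}
\label{eq:sys}
G_{y^k}(\theta,\omega_k)=t_k,\qquad k=1,\dots,d.
\end{equation}
Regard $\delta$, the $t_k$, the vectors $e$, the interval endpoints and any further constants as free real parameters. The solution sets then form a definable family. By (UF), there is a number $M$ such that \eqref{eq:sys} never has more than $M$ isolated solutions. As $\mathcal Y$ is finite, one $M$ serves for all choices of $y^1,\dots,y^d$.

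\emph{Step 4: integration.} By the Cauchy--Binet formula, $J^\delta$ is at most the sum, over the subsets $\{y^1,\dots,y^d\}$ of $\mathcal Y$ of size $d$, of
\[
T(\theta)=\big|\det(\nabla P^\delta_{y^1},\dots,\nabla P^\delta_{y^d})\big|\prod_{k=1}^d(P^\delta_{y^k})^{-1/2},
\]
where $T=0$ if one of the probabilities vanishes. Let $\omega_1,\dots,\omega_d$ be independent, with $\omega_k$ distributed as the mixing variable for $y^k$. Put $G_k=G_{y^k}(\cdot,\omega_k)$ and $G=(G_1,\dots,G_d)$. By \eqref{eq:mix}, independence and multilinearity, the determinant in $T$ equals $\E\det DG(\theta)$.

Let $O=\{\theta:\det DG(\theta)\ne0\}$. On $O$ every $G_k$ is positive, because a nonnegative differentiable function has zero gradient at its zeros. Applying \eqref{eq:dom} inside the expectation and then Tonelli's theorem, we get
\[
\int_\Theta T\,d\theta\le\E\Big[\prod_{k=1}^d w_{y^k}(\omega_k)^{-1/2}\int_O|\det DG|\prod_{k=1}^dG_k^{-1/2}\,d\theta\Big].
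\]
Solutions of $G(\theta)=t$ that lie in $O$ are isolated, by the inverse function theorem. Changing variables with multiplicity, the inner integral equals
\[
\int_{(0,1]^d}\#\{\theta\in O:G(\theta)=t\}\prod_{k=1}^d t_k^{-1/2}\,dt\le2^dM .
\]
Hence $\int J^\delta\le\binom{|\mathcal Y|}{d}M(2\kappa)^d$. This bound has the stated uniformity and does not depend on $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bin}]
Replace observation $i$ by $m_i$ Bernoulli trials with the same linear predictor. The probability of a sequence of trials depends only on the totals, so $\FI$ is unchanged. We may thus assume $y\in\{0,1\}^N$.

Let $\epsilon_1,\dots,\epsilon_N$ be independent with distribution $F$. Put $\epsilon^y_i=(2y_i-1)\epsilon_i$ and $(A_y\xi+b_y)_i=(2y_i-1)\eta_i$. Then $P_y(\theta,0)$ is the probability of $y$, and (a) and (b) of Lemma~\ref{lem:main} hold. Moreover,
\[
P_y(\theta,t)=\E\prod_iF^y_i\{(2y_i-1)\eta_i+t_i\},
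\]
where each $F_i^y$ is positive and has a bounded continuous derivative. So (c) holds by dominated convergence. The lemma applies, with the entries of $o$, $X$ and $Z$ as the further constants.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cat}]
We apply Lemma~\ref{lem:main} with $\epsilon^y=0$, after appending independent errors to $\xi$.

In the ordinal model, let $e_i\sim F$. Up to a null set, $Y_i=k$ means $\alpha_{k-1}\le\eta_i+e_i\le\alpha_k$, with one inequality omitted for the extreme categories. Relax these inequalities by $t'$ and $t$, where $|t|+|t'|<\alpha_k-\alpha_{k-1}$. Their probability given $u$ is then $F(\alpha_k+t-\eta_i)-F(\alpha_{k-1}-t'-\eta_i)$.

In the multinomial model, let the $e_{il}$ be standard Gumbel variables. Then $Y_i=k$ means $\eta_{il}+e_{il}\le\eta_{ik}+e_{ik}$ for all $l\ne k$. If these inequalities are relaxed by $t_l$, their probability given $u$ is $\{1+\sum_{l\ne k}\exp(\eta_{il}-\eta_{ik}-t_l)\}^{-1}$.

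Both conditional probabilities are positive and have bounded continuous gradients. This gives (c), and (a) and (b) are immediate.
\end{proof}

From now on $\xi$ is standard normal. Write $\mu=o+X\beta$ and $V=Z\Psi Z^\top$, and let a dot denote the derivative in a direction $\dot\theta$. If $\psi$ is bounded and has bounded continuous derivatives up to order two, Gaussian integration by parts shows that the derivative of $\E\psi(\eta)$ in this direction is
\begin{equation}
\label{eq:ibp}
\Lambda\psi=\E\big[\dot\mu^\top\nabla\psi(\eta)+\tfrac12\tr\{\dot V\nabla^2\psi(\eta)\}\big].
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:mode}]
Again take binary data, and let $W_y(\eta)$ be the probability of $y$ given $\eta$. For the three links, $F''$ is bounded and $F'\le C\{F(1-F)\}^{2/3}$. So $W_y$ has a bounded Hessian, and $\|\nabla W_y\|\le CW_y^{2/3}$. Also $\eta$ is affine in $\theta$, with derivative bounded by $C(1+\|\xi\|)$. Hence $P_y$ and $\nabla P_y$ are bounded and Lipschitz on $\R^d$, and H\"older's inequality gives $\|\nabla P_y\|\le CP_y^{2/3}$.

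The map $(x,v)\mapsto vv^\top/x$, set to zero at the origin, is continuous on the compact set $\{0\le x\le1,\ \|v\|\le Cx^{2/3}\}$. Therefore $J$ is uniformly continuous on $\R^d$. It is integrable by Theorem~\ref{thm:bin}, so it tends to zero at infinity. Thus $P_yJ^a$ attains a positive maximum.

Suppose that $L_j^\top x=0$ for some $x\ne0$. The linear map $\dot L_j\mapsto\dot\Sigma_j=\dot L_jL_j^\top+L_j\dot L_j^\top$ sends lower triangular matrices to symmetric matrices. It is not onto, since $x^\top\dot\Sigma_jx=0$. The two spaces have equal dimension, so the map has a nonzero kernel. By \eqref{eq:ibp}, every $P_y$ has derivative zero along this kernel. Hence $J=0$ at such a point, which cannot be a maximizer.
\end{proof}

We turn to model \eqref{eq:poi}. All moments of $e^{\|\eta\|}$ are locally bounded in $\theta$. This justifies differentiating under sums and expectations, and it shows that $\FI$ is finite. In particular, Fisher's identity holds: the score of $Y$ is the conditional expectation, given $Y$, of a complete-data score.

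\begin{lemma}
\label{lem:couple}
Let $\E Q=0$ and $\E|Q|^3<\infty$. If $Y'$ is independent of $Q$, then
\[
\E\{\E(Q\mid Y)^2\}\le C\Pr(Y\ne Y')^{1/4},
\]
where $C$ depends only on the law of $Q$.
\end{lemma}

\begin{proof}
Let $h(Y)=\E(Q\mid Y)$. Then
\[
\E|h(Y)|=\E[Q\{\sgn\,h(Y)-\sgn\,h(Y')\}]\le2(\E Q^2)^{1/2}\Pr(Y\ne Y')^{1/2}.
\]
Now use $\E h^2\le(\E|h|\,\E|h|^3)^{1/2}$ and $\E|h|^3\le\E|Q|^3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:suf}]
By condition 1, $\eta=o+X\beta+\sum_k\sigma_kZ_k\xi_k$ with $\xi_k\sim N(0,I_{q_k})$. We use the coordinates $(\beta,\sigma_1,\dots,\sigma_r)$. It suffices to fix $j$ and integrate over the region where $\sigma_j=\max_k\sigma_k$.

Put $s=\max(1,\sigma_j)$. By condition 2, $X=Z_j\tilde X$ for a $q_j\times p$ matrix $\tilde X$. Let $\nu=\tilde X\beta$ and $\bar\nu=\max(0,\max_g\nu_g)$. Then
\begin{equation}
\label{eq:dev}
|\eta_i-\nu_{g_j(i)}|\le C+rs\|\xi\| .
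\end{equation}
For a set $D$ of $p$ groups, let $\tilde X_D$ be the corresponding square submatrix of $\tilde X$, and define
\[
U(\beta)=s^{-p}\sum_{D}|\det\tilde X_D|\prod_{g\in D}e^{\nu_g/(8s)} .
\]
In each nonzero term, substitute $x_g=\nu_g/s$ for $g\in D$ and use $p\bar\nu\ge\sum_{g\in D}\max(\nu_g,0)$. This gives
\begin{equation}
\label{eq:U}
\int_{\R^p}U(\beta)\,e^{-p\bar\nu/s}\,d\beta\le C .
\end{equation}

\emph{The likelihood.} Let $N_+$ contain one observation with a positive count from each group of factor $j$ that has one. For any fixed $a>0$,
\[
\prod_i\frac{\exp(y_i\eta_i-e^{\eta_i})}{y_i!}\le C\exp\{-a\max(0,\max_i\eta_i)\}\prod_{i\in N_+}e^{-|\eta_i|}.
\]
By \eqref{eq:dev} and $s\ge1$, we have $\max(0,\max_i\eta_i)\ge\bar\nu/s-C-r\|\xi\|_1$. Hence
\begin{equation}
\label{eq:lik}
P_y\le Ce^{-a\bar\nu/s}\,\E\Big[e^{ar\|\xi\|_1}\prod_{i\in N_+}e^{-|\eta_i|}\Big]\le Cs^{-n_j^+}e^{-a\bar\nu/s}.
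\end{equation}
The last step is immediate if $s=1$. If $s=\sigma_j$, integrate first over the $n_j^+$ coordinates $\xi_{j,g_j(i)}$ with $i\in N_+$. Each contributes at most $C/s$, because $e^{ar|x|-x^2/2}$ is bounded.

\emph{The prior when $\sigma_j\le1$.} The matrix $\FI$ is at most the information in $(Y,\xi)$, which is $\sum_i\E(e^{\eta_i}\nabla\eta_i\nabla\eta_i^\top)$. Thus $\FI_{\sigma_k\sigma_k}\le Ce^{\bar\nu}$ and
\[
\FI_{\beta\beta}\le C\tilde X^\top\diag(e^{\nu_g})\tilde X\le Ce^{\bar\nu}\tilde X^\top\diag(e^{\nu_g/4})\tilde X .
\]
Fischer's inequality gives $\det\FI\le\det\FI_{\beta\beta}\prod_k\FI_{\sigma_k\sigma_k}$. With the Cauchy--Binet formula, we obtain $J\le CUe^{(p+r)\bar\nu/2}$. By \eqref{eq:lik} with $a$ large and \eqref{eq:U}, this part of the region has a finite integral.

\emph{The prior when $\sigma_j=s>1$.} We bound the diagonal blocks of $\FI$ by Fisher's identity, choosing the latent variables separately for each block.

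For $\beta$, use $\nu+s\xi_j$ and the $\xi_k$ with $k\neq j$. The score is $\tilde X^\top\E(\xi_j\mid Y)/s$. Let $Y'$ be $Y$ with the counts in group $g$ replaced by zero. Then $Y'$ is independent of $\xi_{jg}$. Since $\min(1,x)\le x^{1/s}$, \eqref{eq:dev} gives
\[
\Pr(Y\ne Y')\le\sum_{i:g_j(i)=g}\E e^{\eta_i/s}\le Ce^{\nu_g/s}.
\]
A positive semidefinite $q_j\times q_j$ matrix is at most $q_j$ times its diagonal. So Lemma~\ref{lem:couple} gives $\FI_{\beta\beta}\le Cs^{-2}\tilde X^\top\diag(e^{\nu_g/(4s)})\tilde X$, and hence $(\det\FI_{\beta\beta})^{1/2}\le CU$.

For $k\prec j$, write $Z_k=Z_jA$, and use $s\xi_j+\sigma_kA\xi_k$ and the $\xi_l$ with $l\ne j$. The score for $\sigma_k$ is $\E(\xi_j^\top A\xi_k\mid Y)/s$. Hence $\FI_{\sigma_k\sigma_k}\le C/s^2$.

For the remaining $k$, use the latent vector $u$. The score for $\sigma_k$ is $\E(\|\xi_k\|^2-q_k\mid Y)/\sigma_k$. For $k=j$, this gives $\FI_{\sigma_j\sigma_j}\le C/s^2$. For $k\not\preceq j$, generate $Y'$ from $\eta'=\eta-\sigma_kZ_k\xi_k$, so that $Y'$ is independent of $\xi_k$. Under the monotone coupling of Poisson variables,
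\[
\Pr(Y_i\ne Y'_i\mid\xi)\le\min(1,|e^{\eta_i}-e^{\eta_i'}|)\le\big(C\sigma_k\|\xi\|e^{\bar\nu+rs\|\xi\|}\big)^{1/s}.
\]
So $\Pr(Y\neq Y')\le C\sigma_k^{1/s}e^{\bar\nu/s}$, and Lemma~\ref{lem:couple} gives $\FI_{\sigma_k\sigma_k}^{1/2}\le C\sigma_k^{1/(8s)-1}e^{\bar\nu/(8s)}$.

Combining these bounds by Fischer's inequality, we get
\[
J\le CUe^{r\bar\nu/s}\prod_{k\preceq j}s^{-1}\prod_{k\not\preceq j}\sigma_k^{1/(8s)-1}.
\]
Multiply by \eqref{eq:lik} with $a=p+r$, and integrate over $\beta$ using \eqref{eq:U}. Then integrate over $0<\sigma_k\le s$ for $k\ne j$, noting that
\[
\int_0^s\sigma^{1/(8s)-1}d\sigma=8s\cdot s^{1/(8s)}\le Cs .
\]
What remains is at most $C\int_1^\infty s^{r_j-n_j^+-1}ds$, which is finite by condition 3.
\end{proof}

The converse needs lower bounds on $\FI$. For a large number $s$, put
\[
\delta=e^{-s/8},\qquad\Omega=V+\delta^2I_n .
\]

\begin{lemma}
\label{lem:gauss}
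Fix $C_0<\infty$ and $\alpha>0$. There are $c>0$ and $s_0$ such that, if $s\ge s_0$ and $\theta$ satisfies
\begin{equation}
\label{eq:big}
\|V\|\le C_0s^2,\qquad\Pr(\min_i\eta_i\ge s+2)\ge\alpha,
\end{equation}
then for every direction $\dot\theta$,
\[
\dot\theta^\top\FI(\theta)\dot\theta\ge c\big\{\dot\mu^\top\Omega^{-1}\dot\mu+\tfrac12\|\Omega^{-1/2}\dot V\Omega^{-1/2}\|_F^2\big\}.
\]
\end{lemma}

\begin{proof}
We may assume that the expression in braces equals one. Then $\|\dot\mu\|\le Cs$ and $\|\dot V\|\le Cs^2$. So \eqref{eq:ibp} gives
\begin{equation}
\label{eq:Lam}
|\Lambda\psi|\le Cs^2\|\psi\|_{C^2},
\end{equation}
where $\|\psi\|_{C^k}$ is the supremum of the absolute derivatives of order at most $k$. We construct a statistic $t(Y)$ with $|t|\le1$ whose mean has derivative at least $c$ in the direction $\dot\theta$. The information inequality then proves the lemma. The functions chosen below are held fixed when we differentiate.

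Let $W=\eta+\delta\zeta$, where $\zeta$ is an independent standard normal vector, so that $W\sim N(\mu,\Omega)$. Its score $Q(W)$ in the direction $\dot\theta$ is a polynomial of degree at most two, and $\E Q(W)^2=1$ by our normalization. For such a polynomial, the inequality of \cite{cw01} states that $\Pr\{|Q(W)|\le x\}\le C\sqrt x$ for all $x>0$. Also $\Pr(\min_iW_i\ge s+2)\ge2^{-n}\alpha$. Define
\[
b(w)=\sgn\{Q(w)\}\,1\{\min_iw_i\ge s+2\},\qquad\psi_0(x)=\E\,b(x+\delta\zeta).
\]
The last two probability bounds give
\[
\Lambda\psi_0=\E\{b(W)Q(W)\}=\E\big[|Q(W)|\,1\{\min_iW_i\ge s+2\}\big]\ge c .
\]

Differentiating the Gaussian kernel shows that $\|\psi_0\|_{C^3}\le C\delta^{-3}$. If $x_i\le s+1$ for some $i$, then $b(x+\delta\zeta)=0$ unless $\zeta_i\ge1/\delta$. At such $x$, all derivatives of $\psi_0$ of order at most three are bounded by $C\delta^{-3}\Pr(\zeta_1\ge1/\delta)^{1/2}\le C\delta$.

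Fix a smooth $\chi:\R\to[0,1]$ that vanishes on $(-\infty,0]$ and equals one on $[1,\infty)$. Put $\psi_1(x)=\psi_0(x)\prod_i\chi(x_i-s)$. Then $|\psi_1|\le1$, $\|\psi_1-\psi_0\|_{C^3}\le C\delta$, and $\psi_1(x)=0$ whenever $\min_ix_i\le s$.

Let $K=\lfloor e^s\rfloor$. Given $\eta$, represent the $Y_i$ as the numbers of points in $[0,1]$ of independent Poisson processes on $[0,\infty)$ with rates $e^{\eta_i}$. The $K$th arrival time of process $i$ is $T_i=e^{-\eta_i}G_i$, where the $G_i$ are independent $\mathrm{Gamma}(K,1)$ variables. Consider
\[
R=\psi_1\big(\log(K/T_1),\dots,\log(K/T_n)\big).
\]
If some $T_i>1$, then $\log(K/T_i)<s$ and $R=0$. So $R$ depends only on the points in $[0,1]$. Given $Y$ and $\eta$, those points are independent and uniform. Hence $t(Y)=\E(R\mid Y,\eta)$ is a function of $Y$ alone. It satisfies $|t|\le1$ and
\[
\E\{t(Y)\mid\eta\}=\psi_2(\eta),\qquad\text{where }\psi_2(x)=\E\psi_1(x+\varepsilon),\quad\varepsilon_i=\log(K/G_i).
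\]
Since $\E|\varepsilon_i|\le CK^{-1/2}$, we have $\|\psi_2-\psi_1\|_{C^2}\le C\delta^{-3}e^{-s/2}=C\delta$. By \eqref{eq:Lam}, the derivative of $\E\,t(Y)$ is $\Lambda\psi_2\ge c-Cs^2\delta$. This is at least $c/2$ for large $s$.
\end{proof}

\begin{lemma}
\label{lem:det}
Assume {\rm(E)} and the hypotheses of Lemma~\ref{lem:gauss}. Suppose also that, for every $k$,
\begin{equation}
\label{eq:mono}
\delta^2+\sum_{l:\,k\prec l}\|\Sigma_l\|\le C_0\,\lambda_{\min}(\Sigma_k).
\end{equation}
Then, in the coordinates $(\beta,\Sigma_1,\dots,\Sigma_r)$,
\[
J\ge c\,\det(X^\top\Omega^{-1}X)^{1/2}\prod_{k=1}^r(\det\Sigma_k)^{-(d_k+1)/2}.
\]
\end{lemma}

\begin{proof}
Let $\rho=\|\Omega^{-1/2}\dot V\Omega^{-1/2}\|_F$, so that $\pm\dot V\le\rho\,\Omega$. We have $V=\sum_lZ_l(I_{q_l}\otimes\Sigma_l)Z_l^\top$. By (E) and \eqref{eq:mono},
\[
B_k^\top\Omega B_k\le C\Sigma_k,\qquad
\|B_k^\top\dot VB_k-\dot\Sigma_k\|\le C\sum_{l:\,k\prec l}\|\dot\Sigma_l\| .
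\]
We show that $\pm\dot\Sigma_k\le C\rho\,\Sigma_k$ for all $k$, by induction starting from the maximal elements of $\preceq$. Suppose this holds for all $l$ with $k\prec l$. By \eqref{eq:mono}, the last sum is then at most $C\rho\,\lambda_{\min}(\Sigma_k)$. Also $\pm B_k^\top\dot VB_k\le C\rho\,\Sigma_k$. Together these give the claim for $k$.

Lemma~\ref{lem:gauss} now yields
\[
\dot\theta^\top\FI\dot\theta\ge c\Big\{\dot\beta^\top X^\top\Omega^{-1}X\dot\beta+\sum_k\|\Sigma_k^{-1/2}\dot\Sigma_k\Sigma_k^{-1/2}\|_F^2\Big\}.
\]
On symmetric matrices, the map $\dot\Sigma_k\mapsto\Sigma_k^{-1/2}\dot\Sigma_k\Sigma_k^{-1/2}$ has determinant $(\det\Sigma_k)^{-(d_k+1)/2}$. Taking determinants of the two quadratic forms completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
Let $\mathfrak m$ denote the measure $\prod_k(\det\Sigma_k)^{-(d_k+1)/2}d\Sigma_k$. Each of its factors is invariant under rescaling of $\Sigma_k$. For each way in which the conditions can fail, we give sets, indexed by large $s$, on which the integral of $P_yJ$ is bounded away from zero. On these sets the first diagonal entry of $\Sigma_j$ lies in $(s^2,2s^2)$. They are therefore disjoint as $s$ runs through the powers of two, and $c(y)=\infty$ follows.

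On all the sets, $\|\Sigma_k\|\le Cs^2$ for every $k$. Hence
\begin{equation}
\label{eq:crude}
X^\top\Omega^{-1}X\ge cs^{-2}I_p,\qquad\text{and}\qquad P_y\ge cs^{-q}\ \text{ if }\|\beta\|\le1,
\end{equation}
where $q=\sum_kq_kd_k$. The second bound holds because $\eta$ is bounded on the event $\|\xi\|\le1/s$.

\emph{Condition 1 fails.} Suppose $d_j\ge2$. Let $\|\beta\|\le1$. Let $\delta^2I\le\Sigma_l\le2\delta^2I$ if $j\prec l$, and let $s^2I\le\Sigma_l\le2s^2I$ for the other $l\ne j$. Let
\[
\Sigma_j=\begin{pmatrix}v&vb^\top\\ vb&vbb^\top+S\end{pmatrix},\qquad
s^2<v<2s^2,\quad\|b\|\le b_0,\quad\delta^2I\le S\le2\delta^2I .
\]
Here $b_0>0$ is fixed and so small that $(1,b^\top)z_{ij}\ge1/2$ for all $i$.

The matrix $\Sigma_j$ is congruent to $\diag(v,S)$ through a bounded triangular matrix with bounded inverse. So $\lambda_{\min}(\Sigma_j)\ge c\delta^2$. If $j\preceq k$, every $l$ with $k\prec l$ satisfies $j\prec l$, and the left side of \eqref{eq:mono} is at most $C\delta^2$. For the other $k$, we have $\lambda_{\min}(\Sigma_k)\ge s^2$. Thus \eqref{eq:mono} holds.

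Write $u_{jg}^\top=\sqrt v\,\xi_g\,(1,b^\top)+(0,\xi_g'^\top S^{1/2})$, with $\xi_g$ and $\xi'_g$ standard normal. Consider the event that every $\xi_g$ exceeds a large constant $C_1$, while all the other standard normal coordinates lie in $[-1,1]$. Its probability does not depend on $s$, and on it $\min_i\eta_i\ge C_1s/2-Cs\ge s+2$. So \eqref{eq:big} holds.

We have $d\Sigma_j=v^{d_j-1}dv\,db\,dS$ and $\det\Sigma_j=v\det S$. By scaling, the $\mathfrak m$-measure of this set of covariance matrices is a constant times $(s/\delta)^{d_j-1}$. By Lemma~\ref{lem:det} and \eqref{eq:crude}, the integral of $P_yJ$ over the set is at least $cs^{-p-q}e^{s/8}$, which tends to infinity.

\emph{Random intercept models.} From now on, all $d_k=1$ and $\Sigma_k=\sigma_k^2$. Fix $j$. List the factors $k\not\preceq j$ as $k_1,\dots,k_{r_j}$, in such a way that $k_a\prec k_b$ implies $a<b$. Define $\mathcal S_s$ by
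\[
s^2<\Sigma_k<2s^2\quad(k\preceq j),\qquad\delta\ge\Sigma_{k_1}\ge\dots\ge\Sigma_{k_{r_j}}\ge\delta^2 .
\]
Then
\begin{equation}
\label{eq:vol}
\mathfrak m(\mathcal S_s)=(\log2)^{r-r_j}\,(s/8)^{r_j}/r_j!\,.
\end{equation}
If $k\not\preceq j$ and $k\prec l$, then $l\not\preceq j$, and so $\Sigma_l\le\Sigma_k$. Hence \eqref{eq:mono} holds on $\mathcal S_s$. For $\|\beta\|\le s$, \eqref{eq:big} holds by the argument above, taking all coordinates of $\xi_j$ large. So Lemma~\ref{lem:det} applies on $\{\|\beta\|\le s\}\times\mathcal S_s$. In particular, $c(y)>0$.

\emph{Condition 2 fails for $j$.} There is a vector $x$ with $Z_j^\top x=0$ and $X^\top x\ne0$. Then $Z_k^\top x=0$ for all $k\preceq j$, so $x^\top\Omega x\le C\delta$ on $\mathcal S_s$. By the Cauchy--Schwarz inequality, $\Omega^{-1}\ge xx^\top/(x^\top\Omega x)$. Hence the largest eigenvalue of $X^\top\Omega^{-1}X$ is at least $c/\delta$. The others are at least $cs^{-2}$ by \eqref{eq:crude}. The integral of $P_yJ$ over $\{\|\beta\|\le1\}\times\mathcal S_s$ is therefore at least $cs^{-p-q}e^{s/16}$, which tends to infinity.

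\emph{Conditions 1 and 2 hold, but $n_j^+\le r_j$.} Take a point of $\{\|\beta\|\le s\}\times\mathcal S_s$, and condition on values of the $\xi_k$, $k\ne j$, with $\|\xi_k\|\le1$. The columns of $X$, and of the $Z_k$ with $k\preceq j$, lie in the column space of $Z_j$. So
\[
\eta=Z_j(b+\sigma_j\xi_j)+e,\qquad\|b\|\le Cs,\quad\|e\|\le C,
\]
where $b$ and $e$ do not depend on $\xi_j$. Require $|b_g+\sigma_j\xi_{jg}|\le1$ for each group with a positive count, and $b_g+\sigma_j\xi_{jg}\le0$ for every other group. These events are independent. Each of the first kind has probability at least $c/s$, and each of the second kind at least $c$. When they all occur, the conditional probability of $y$ is at least $c$. Hence $P_y\ge cs^{-n_j^+}$.

By Lemma~\ref{lem:det}, \eqref{eq:crude} and \eqref{eq:vol}, the integral of $P_yJ$ over $\{\|\beta\|\le s\}\times\mathcal S_s$ is at least
\[
c\,s^{-n_j^+}\cdot s^{-p}\cdot s^{p}\cdot s^{r_j}=c\,s^{r_j-n_j^+}\ge c .
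\]
This completes the proof.
\end{proof}

Corollary~\ref{cor:one} is the case $r=1$ of Theorems~\ref{thm:suf} and~\ref{thm:nec}, in which $r_1=0$.

\end{document}
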